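\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sh}{\mathbf{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Hw}{\mathbf{H}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}

\theoremstyle{definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myThm}{Theorem}
\newtheorem{myProp}{Proposition}
\newtheorem{myCor}{Corollary}

\title{Separable Beats Joint: Sharp Depth Separations\\ for Spatio-Temporal Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
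A spatio-temporal graph network can filter along space and time separately, or jointly on a product graph. Pan, Chen and Ortega found separable scattering to be far more accurate than joint scattering, although the two families of linear filters are incomparable. We prove that the separable design is strictly stronger for deep nonlinear networks with non-expansive layers and stable filters of any length, and we determine the size of the gap. Let $T$ be the number of frames. We show that i) every joint network can be simulated by a separable one, with overhead independent of $T$; ii) one separable scattering coefficient distinguishes a repeated gesture from a mirrored one with constant margin, whereas a joint network with shared weights needs $\Omega(T/\log T)$ layers at any width; iii) if the spatial graph fluctuates slightly from frame to frame, Anderson localization extends this bound to all bounded filters on the Cartesian product; and iv) with arbitrary position embeddings and width $W$, the depth that is necessary and sufficient for random gestures on a $d$-dimensional graph with $N$ vertices is $\min\{(T^d/W)^{1/(d+1)},N/W\}$, up to logarithmic factors.
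\end{abstract}

\section{Introduction}

A sequence of human poses, like the output of a sensor network, comes with two graphs: one relates the spatial positions and the other relates consecutive frames. A \emph{separable} architecture filters on each graph in turn. A \emph{joint} architecture merges them into a product graph and filters there. This paper asks which design is more powerful.

\mypar{The observed gap} \citet{pan} built a spatio-temporal graph scattering transform (ST-GST) in both ways. On MSR Action3D the separable version reached $87.0\%$ accuracy, and the best joint version $61.7\%$. They attributed the gap to the way a product graph ties spatial and temporal frequencies together. Their formal comparison, however, concerns linear filters, and shows that neither family contains the other. It leaves open whether nonlinearity, depth, width or training can remove the disadvantage of the joint design.

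\mypar{Stability as the cause} A joint filter sees roughly the sum $\lambda+\mu$ of a spatial frequency $\lambda$ and a temporal frequency $\mu$. If it tolerates small relative errors in $\lambda$, it cannot resolve values of $\mu$ far below $\lambda$. It can therefore reach across many frames only for signals that are smooth in space. A deep network may try to avoid this obstacle by recoding fine spatial patterns as smooth signals in many channels. We show that symmetry can forbid such recoding altogether. Where recoding is possible, we determine how much it achieves.

\smallskip
Our contributions are the following.

$\bullet$ Separable networks simulate joint networks with overhead independent of the sequence length $T$ (Theorem~\ref{thm:sim}).

$\bullet$ The converse fails on a task that one separable coefficient solves. A joint network with shared weights needs depth nearly linear in $T$, whatever its width (Theorem~\ref{thm:mirror}). Joint ST-GST fails at every depth (Corollary~\ref{cor:gst}).

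$\bullet$ On a slightly time-varying graph, the lower bound needs no smoothness assumption. It holds even for filters chosen with knowledge of the perturbation (Theorem~\ref{thm:anderson}).

$\bullet$ For networks with arbitrary position embeddings, we prove a depth--width lower bound on every joint graph whose edges span at most one time step (Theorem~\ref{thm:spectral}). On products of $d$-dimensional graphs we match it by a construction, up to logarithms (Theorem~\ref{thm:law}).

\section{Related Work}

\mypar{Scattering and stability} Scattering transforms \citep{mallat} were carried over to graphs by \citet{gao} and \citet{gama19}, among others. The integral Lipschitz condition comes from \citet{gama19,gama20}. Stability bounds for spatio-temporal models appear in \citet{pan}, \citet{hadou} and \citet{sabbaqi}, and the last of these also learns the weights of the product graph. \citet{tandon} place both versions of ST-GST in a common framework. These works bound the sensitivity or approximation error of a given architecture from above. They do not give depth lower bounds.

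\mypar{Expressivity and long-range propagation} \citet{gaoribeiro} and \citet{marisca} compare time-then-space with time-and-space models. That distinction concerns the order of spatial and temporal operations, and both kinds are separable in our sense. \citet{najaf} study approximation limits of spectral networks on periodic lattices. The depth--width bounds of \citet{loukas} and the sensitivity bounds of \citet{digiovanni} apply to message passing, where a layer moves information by one hop. Here one layer may connect every pair of nodes, with unlimited precision. To our knowledge, no depth separation between the separable and joint designs was known. Corollary~\ref{cor:gst} uses a sign-flip obstruction familiar from phase retrieval, which \citet{blis} applied to static graph scattering.

\mypar{Sources of the techniques} Our lower bounds combine a quadratic partition of unity, as in the IMS formula \citep{cfks}, with a layer-by-layer hybrid argument \citep{bbbv}. Lemma~\ref{lem:comm} is a frequency-weighted form of classical logarithmic estimates for functions of operators \citep{kato,ap}. The localization estimate in Lemma~\ref{lem:ks} is essentially due to \citet{ks}; see also \citet{simon}. Our construction uses amplitude amplification \citep{bhmt,gslw}, applied across scales as in \citet{aa}. Its routing schedule, and the resulting square-root law for $d=1$, parallel data movement on the pyramid computer \citep{miller}.

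\section{Separable and Joint Spatio-Temporal Networks}

We first fix the graphs, then the networks, and finally the task on which they are compared.

\subsection{Graph structures}

The spatial graph $\G_s$ is connected, has $N\ge2$ vertices, and has degrees at most $\Delta$. The temporal graph is the path on $T$ frames, where $T\ge8$ is a power of two. In terms of degree and adjacency matrices, the Laplacians and shifts are
\[
\Lap_s=\frac{\mathbf D_s-\mathbf A_s}{4\Delta},\qquad \Lap_t=\frac{\mathbf D_t-\mathbf A_t}{8},\qquad \Sh_s=\I-\Lap_s,\qquad \Sh_t=\I-\Lap_t .
\]
The shifts are symmetric lazy random walks, and both Laplacians have spectrum in $[0,1/2]$. Let $\lambda_*$ be the smallest positive eigenvalue of $\Lap_s$. A \emph{product Laplacian} is
\begin{equation}\label{eq:product}
\Lap=a_s\,\Lap_s\otimes\I+a_t\,\I\otimes\Lap_t-a_{st}\,\Lap_s\otimes\Lap_t,\qquad a_s,a_t>0,\quad 0\le a_{st}\le\min(a_s,a_t).
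\end{equation}
The three \emph{standard products} (Kronecker, Cartesian and strong) have $\Lap=\I-\Sh$, where $\Sh$ is
\[
\Sh_s\otimes\Sh_t,\qquad \tfrac12(\Sh_s\otimes\I+\I\otimes\Sh_t),\qquad\text{or}\qquad \tfrac13(\Sh_s\otimes\Sh_t+\Sh_s\otimes\I+\I\otimes\Sh_t).
\]
All three have the form (\ref{eq:product}) with $a_s=a_t$.

More generally, call $\Lap=\Lap_0+\Lap_1$ \emph{time-local} if $\Lap_0\succeq0$ has no entries between distinct frames, and $0\preceq\Lap_1\preceq\I$ has no entries between frames more than one step apart. After scaling, this covers the Laplacian of any graph whose edges span at most one time step. The graph may be learned or time-varying, and the Laplacian may be degree-normalized.

\subsection{Filters and networks}

A \emph{kernel} is a function $h:[0,\infty)\to\R^{W\times W}$ with operator norm $\|h(\nu)\|\le1$. It acts on signals with $W$ channels by $h(\Lap)=\sum_\nu \mathbf P_\nu\otimes h(\nu)$, where the $\mathbf P_\nu$ are the spectral projections of $\Lap$. A \emph{joint network} of depth $L$ and width $W$ places the input $\X\in\R^{N\times T}$ in the first channel of $\z_0$ and computes
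\[
\z_\ell=\sigma_\ell\big(h_\ell(\Lap)\,\z_{\ell-1}\big),\qquad \ell=1,\dots,L .
\]
Here $\sigma_\ell$ applies an arbitrary $1$-Lipschitz map $\R^W\to\R^W$ at each vertex $x$ and frame $t$. The map may depend on $(x,t)$, which allows for position embeddings. The network has \emph{shared weights} if the maps do not depend on $x$. A \emph{separable network} is defined in the same way, except that each layer uses either $\Lap_s\otimes\I$ or $\I\otimes\Lap_t$. A network with larger layer norms takes this form once its output is divided by the product of those norms.

The \emph{integral Lipschitz constant} $\Lambda(h)$ is the Lipschitz constant of $h$ as a function of $\log\nu$, that is, $\sup_\nu\nu\|h'(\nu)\|$. The \emph{cost} of a network is
\[
K=\sum_{\ell=1}^L\max\{1,\Lambda(h_\ell)\}.
\]
When the filters have bounded $\Lambda$, the cost equals the depth up to a constant. In general it corresponds to the product of depth and filter constant in the stability bounds of \citet{gama20} and \citet{pan}. A bound on $\Lambda$ is also necessary for stability. Multiplying the spatial weights by $1+\epsilon$ multiplies the joint frequency of a time-constant signal by $1+\epsilon$. A kernel whose filter then changes by at most $C\epsilon$, on every weighted graph, must have $\Lambda(h)\le C$.

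ST-GST fits this model, with $\sigma=|\cdot|$ and one channel for each node of the scattering tree. Its geometric wavelets $\Hw_j(\Sh)=\Sh^{2^{j-1}}-\Sh^{2^j}$ form a bank with $\Lambda\le4$ for any number of scales (Appendix~\ref{app:facts}).

\subsection{A two-gesture task}

Let $I_1$ be the first $T/4$ frames and $I_2$ the last $T/4$. For poses $\xi,\xi'\in\R^N$ put
\[
\X(\xi,\xi')=\xi\one_{I_1}^\top+\xi'\one_{I_2}^\top,\qquad \X^\pm=\X(\xi,\pm\xi).
\]
A pose is held, a pause follows, and then the same or the opposite pose is held. The task is to recover the sign. We use two distributions for $\xi$.

In the \emph{Gaussian task}, $\xi$ is standard normal. In the \emph{mirror task}, $\G_s$ has an automorphism $\Theta$, and $\xi=\pm\xi_0$ with equal probability, where $\Theta\xi_0=-\xi_0$ and $\|\xi_0\|^2=N$. On a human skeleton, $\Theta$ exchanges left and right, and $\xi_0$ might raise one arm and lower the other.

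The \emph{margin} of a network is
\[
\gamma=\frac{\|\E\,\z_L(\X^+)-\E\,\z_L(\X^-)\|}{\sqrt{NT}}\in[0,1].
\]
It bounds the root-mean-square difference between the class means after averaging over space, time or both. In the mirror task with shared weights, spatially averaged outputs agree for $\xi_0$ and $-\xi_0$. There $\gamma$ bounds the distance between the pooled features themselves.

\section{Theoretical Analysis}

Proofs are in Appendix~\ref{app:proofs}. We write $\|\cdot\|$ for the Euclidean norm of a signal and the operator norm of a matrix, $\|\cdot\|_1$ for the sum of absolute entries, and $[\mathbf A,\mathbf B]=\mathbf{AB}-\mathbf{BA}$. The constants $c,C>0$ are absolute unless stated otherwise.

Our starting point is that a stable joint filter moves the part of a signal at frequency $\nu$ by only about $\nu^{-1/2}$ frames. Define
\[
\rho(\nu)=\frac1{1+T\sqrt{\min(\nu,1)}} .
\]

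\begin{myLem}\label{lem:comm}
Let $\Lap$ be time-local. Let $\chi$ be multiplication by a function of the frame with $|\chi|\le1$ and $|\chi(t+1)-\chi(t)|\le\pi/T$. Then, for every kernel $h$ of any width and every signal $\z$,
\[
\|[\chi,h(\Lap)]\z\|\le C\max\{1,\Lambda(h)\}\,\log T\;\|\rho(\Lap)\z\| .
\]
\end{myLem}

\subsection{Power of the separable design}

\begin{myThm}\label{thm:sim}
Consider a joint network on a product Laplacian, with cost $K$, width $W$ and $\sigma_\ell(0)=0$. For every $\epsilon\in(0,1]$, some separable network of cost at most $5K^2/\epsilon$ and width at most $CWK\epsilon^{-1}\log(1/\lambda_*)$ reproduces its output within $\epsilon\|\X\|$ for all $\X$.
\end{myThm}

\begin{myProp}\label{prop:sep}
There is a scale $j$, depending only on $T$, such that the separable scattering coefficient $\phi(\X)=\frac1{NT}\|\Hw_1(\Sh_s)\X\Hw_j(\Sh_t)\|_1$ satisfies, for every pose $\xi$,
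\[
\phi(\X^-)-\phi(\X^+)\ge\frac{\|\Hw_1(\Sh_s)\xi\|_1}{80N}.
\]
Hence a separable network of width $1$ and constant cost has margin at least $1/(1000\Delta)$ on the Gaussian task. On the mirror task its margin is bounded below independently of $T$.
\end{myProp}

\subsection{Joint networks with shared weights}

\begin{myThm}\label{thm:mirror}
On a product Laplacian with $a_s\ge a_t$, every joint network with shared weights, of any width, satisfies
\[
\gamma\le\frac{CK\log T}{T\sqrt{\lambda_*}}
\]
on the mirror task. On the Cartesian product, constant margin is attained with shared weights, constant width and cost $O(T)$.
\end{myThm}

On a fixed skeleton, constant margin thus costs $\Omega(T/\log T)$. Long stable filters save at most a logarithmic factor over filters that advance one frame per layer. For scattering, depth does not help either, and no symmetry is needed.

\begin{myCor}\label{cor:gst}
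Consider joint ST-GST on a standard product, with any number of geometric wavelets. Let $\z_\ell$ collect the unpooled tree nodes of layer $\ell$. If $\xi\perp\one$ and $\|\xi\|^2=N$, then
\[
\Big(\frac1{NT}\sum_{\ell=1}^\infty\|\z_\ell(\X^+)-\z_\ell(\X^-)\|^2\Big)^{1/2}\le\frac{C\log T}{T\sqrt{\lambda_*}} .
\]
\end{myCor}

\subsection{Joint networks on a time-varying graph}

On an exactly static graph, some restriction on the filters is unavoidable. If $\xi_0$ is an eigenvector of $\Lap_s$, the indicator of one joint eigenvalue solves the mirror task in a single layer. This possibility disappears when the spatial weights fluctuate in time. Let $0<\epsilon\le1$, let $u_1,\dots,u_T$ be independent and uniform on $[-1,1]$, and give frame $t$ the Laplacian $(1+\epsilon u_t)\Lap_s$. The Cartesian product becomes
\[
\widehat\Lap=\tfrac12\big(\Lap_s\otimes\diag(1+\epsilon u_t)+\I\otimes\Lap_t\big).
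\]

\begin{myThm}\label{thm:anderson}
With probability at least $1-1/T$, every joint network on $\widehat\Lap$ with shared weights and depth $L$ satisfies
\[
\gamma\le\frac{CL\log(NT)}{\epsilon^2\lambda_*^2\,T}
\]
on the mirror task. The width is arbitrary. The kernels may be discontinuous, and the network may depend on $u_1,\dots,u_T$.
\end{myThm}

The fluctuation acts as a random potential along the time axis and localizes every eigenvector orthogonal to the spatial constants. In the separable design the temporal filter does not see this potential. The spatial filter $\Hw_1$ changes by at most $\epsilon/2$ in each frame, so the gap in Proposition~\ref{prop:sep} decreases by at most $\epsilon$.

\subsection{Joint networks with position embeddings}

We now drop weight sharing, so that a network can use its channels to tell vertices apart. What limits it is the number of low joint frequencies.

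\begin{myThm}\label{thm:spectral}
Let $\Lap$ be time-local, with eigenvalues $\nu_1\le\nu_2\le\cdots$. On the Gaussian task, every joint network of cost $K$ and width $W$ satisfies
\[
\gamma^2\le CK\log T\cdot\frac1N\sum_{i=1}^N\rho\big(\nu_{\lceil i/W\rceil}\big).
\]
\end{myThm}

For $d\ge1$ put $v(r)=\min(r^d,N)$. We call $\G_s$ \emph{$d$-dimensional}, with constant $\kappa$, if the following hold for all vertices $x,y$, integers $k\ge1$ and radii $r\ge1$:
\begin{itemize}
\item[(D1)] $\Sh_s^k(x,y)\le\kappa/v(\sqrt k)$;
\item[(D2)] $\Sh_s^k(x,y)\ge1/(\kappa v(\sqrt k))$ whenever $\operatorname{dist}(x,y)\le\sqrt k$;
\item[(D3)] every ball of radius $r$ has between $v(r)/\kappa$ and $\kappa v(r)$ vertices.
\end{itemize}
Paths and $d$-dimensional grids are examples. Every spatial graph satisfies (D1) with $d=1$ and $\kappa=\sqrt{32\Delta}$ (Appendix~\ref{app:facts}).

\begin{myThm}\label{thm:law}
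Consider the Gaussian task, let constants depend on $d$ and $\kappa$, and put
\[
P=\max\Big\{1,\ \min\big\{(T^d/W)^{1/(d+1)},\ N/W\big\}\Big\}.
\]
(i) Suppose (D1) holds. On a product Laplacian with $a_s\ge a_t$, every joint network of width $W$ and margin $\gamma$ has cost $K\ge c\gamma^2P/\log^2T$.

\noindent(ii) Suppose $\G_s$ is $d$-dimensional and $W\ge C$. On each standard product, some joint network of width $W$ has margin at least $1/3$ and cost at most $CP(\log T)^{(d+3)/2}$.
\end{myThm}

Up to logarithms, the optimal cost is therefore $\sqrt{T/W}$ on a long path and $(T^2/W)^{1/3}$ on a large planar grid. It is the same for all three standard products. Taking $a_s\ll a_t$ can help on this task, but it only moves the difficulty to the other axis.

\begin{myCor}\label{cor:weights}
Let $\G_s$ be the path with $N=T$ and $\Delta=2$, and fix any weights in (\ref{eq:product}). On the Gaussian task, or else on its version with space and time exchanged, every joint network has $K\ge c\gamma^2\sqrt{T/W}/\log^2T$. One layer of separable ST-GST has constant margin on both.
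\end{myCor}

\section{Conclusions}

Among stable networks, the separable design can imitate the joint design with overhead independent of the sequence length. The converse requires nearly linear depth when weights are shared. With position embeddings on large graphs, it requires polynomial depth or polynomial width.

These results concern margins relative to the product of the layer norms, on specific tasks. They identify a mechanism consistent with the experiments of \citet{pan}, but they do not predict benchmark accuracy. They also do not restrict hybrid models that pool each vertex over time before a nonlinear classifier, since such pooling is itself a separable filter. We have not optimized the logarithmic factors.

\appendix

\section{Wavelets and Graph Dimension}\label{app:facts}

\mypar{Geometric wavelets} Their kernels are $g_j(\nu)=(1-\nu)^{2^{j-1}}-(1-\nu)^{2^j}$ on $[0,1]$, extended by zero. We have $0\le g_j\le1/4$ and $\sum_jg_j\le1$, so the column $h=(g_j)_j$ has norm at most $1/2$. Moreover,
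\[
\nu\|h'(\nu)\|\le2\sum_{i\ge0}2^i\nu(1-\nu)^{2^i-1}\le4\sum_{n\ge1}\nu(1-\nu)^{n-1}\le4 .
\]
Here and below, rectangular kernels are padded with zeros.

\mypar{Paths and grids} The walk on a path, or on a cubic grid, is the lazy walk on $\mathbb Z$ or $\mathbb Z^d$ folded by reflections. Conditions (D1) and (D2) are then the standard local estimates for that walk, and (D3) is immediate. In particular, the temporal path is $1$-dimensional with an absolute constant. For the relation of such estimates to volume growth and Poincar\'e inequalities, see \citet{delmotte}.

\mypar{Arbitrary graphs} We recall the usual proof of (D1) for $d=1$. Let $f=\Sh_s^k\delta_x$ and $p=f(x)$. Since $(1-s)s^k\le1/k$ on $[0,1]$, we have $\langle f,\Lap_sf\rangle\le p/k$. The set $\{f>p/2\}$ has fewer than $2/p$ vertices. If $p>2/N$, a path with at most $2/p$ edges leads from $x$ out of this set, and Cauchy--Schwarz gives $\langle f,\Lap_sf\rangle\ge p^3/(32\Delta)$. Hence $p\le\max\{2/N,\sqrt{32\Delta/k}\}$. Off-diagonal entries obey the same bound because $\Sh_s^k\succeq0$.

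\section{Proofs}\label{app:proofs}

Rescaling $\Lap$ can be absorbed into the kernels without changing $\Lambda$. For lower bounds on a product with $a_s\ge a_t$ we may therefore take $a_t=1$. Then $\Lap=a_s\Lap_s\otimes\I+(\I-a_{st}\Lap_s)\otimes\Lap_t$ is time-local. Its eigenvalue at spatial frequency $\lambda$ and temporal frequency $\mu$ satisfies
\begin{equation}\label{eq:nu}
\nu\ge(\lambda+\mu)/2 .
\end{equation}
Call a signal \emph{centered} if its spatial sum vanishes in every frame and channel. By (\ref{eq:nu}),
\begin{equation}\label{eq:centered}
\|\rho(\Lap)\z\|\le\frac{\sqrt2\,\|\z\|}{T\sqrt{\lambda_*}}\qquad\text{for centered }\z .
\end{equation}
The eigenvalues of $\Lap_t$ are $\mu_m=\frac12\sin^2(\pi m/2T)$ for $0\le m<T$, with eigenvectors $\cos(\pi m(t-\frac12)/T)$.

\subsection{Proof of Lemma~\ref{lem:comm}}

Order the nodes by frame. The block Cholesky factorization gives $\Lap_1=\mathbf F^\top\mathbf F$, with $\mathbf F$ block upper bidiagonal and $\|\mathbf F\|\le1$. If $\Lap_1$ is singular, factor $\Lap_1+\delta\I$ and take a limit point as $\delta\to0$. The commutator $[\mathbf F,\chi]$ has a single nonzero block diagonal, so its norm is at most $\pi/T$. Also, $\Lap_0^{1/2}$ commutes with $\chi$. On three copies of the signal space define
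\[
\mathcal D=\begin{pmatrix}0&\Lap_0^{1/2}&\mathbf F^\top\\ \Lap_0^{1/2}&0&0\\ \mathbf F&0&0\end{pmatrix},
\]
and let $\chi$ act on each copy. Then $\|[\mathcal D,\chi]\|\le\pi/T$. The operator $\mathcal D^2$ preserves the first copy and equals $\Lap$ there. With $f(y)=h(y^2)$, it suffices to bound $[f(\mathcal D),\chi]\z$ for $\z$ in the first copy.

Put $\Lambda=\max\{1,\Lambda(h)\}$. We have $\|f\|\le1$ and $|y|\,\|f'(y)\|\le2\Lambda$. On an interval of length at most $4\delta$ that contains $y$, the oscillation of $f$ is therefore at most
\begin{equation}\label{eq:osc}
18\Lambda\delta/(\delta+|y|).
\end{equation}
Indeed, use the derivative bound if $|y|\ge8\delta$, and the bound $\|f\|\le1$ otherwise.

For $k\ge0$ let $\delta_k=2^k/T$. Generation $k$ consists of the intervals $[n\delta_k,(n+1)\delta_k)$, $n\in\mathbb Z$. Two intervals of one generation are \emph{near} if they are equal or adjacent. Select all near pairs in generation $0$. In every generation, also select the pairs that are not near but have near parents. The products $J\times J'$ of the selected pairs partition $\R^2$. An interval occurs on each side of at most six selected pairs, and a selected pair of generation $k$ lies in an interval of length $4\delta_k$.

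Let $\mathbf Q_J$ be the spectral projection of $\mathcal D$ on $J$. For a selected pair of generation $k$, put $\mathbf Y=\mathbf Q_J\chi\mathbf Q_{J'}$. We claim that $\|\mathbf Y\|\le\pi/(T\delta_k)$. For near pairs this follows from $\|\mathbf Y\|\le1$. Otherwise $J$ and $J'$ are at least $\delta_k$ apart. If $J$ lies to the right of $J'$, the claim follows from
\[
\mathbf Y=\int_0^\infty e^{-u\mathcal D}\,\mathbf Q_J[\mathcal D,\chi]\mathbf Q_{J'}\,e^{u\mathcal D}\,du,
\]
and the other case is symmetric.

For any $y\in J'$, the matrix $f(y)$ acts only on channels and commutes with $\mathbf Y$. Thus
\[
\mathbf Q_J[f(\mathcal D),\chi]\mathbf Q_{J'}=(f(\mathcal D)-f(y))\mathbf Y-\mathbf Y(f(\mathcal D)-f(y)).
\]
By (\ref{eq:osc}), this block has norm at most $36\pi\Lambda/(2^k+T|y|)$ for every $y\in J'$. By orthogonality and bounded overlap, the blocks of generation $k$ together map $\z$ to a vector of norm at most $C\Lambda\|(2^k+T|\mathcal D|)^{-1}\z\|$. For $2^k\le T$ this is at most $C\Lambda\|\rho(\Lap)\z\|$. The remaining generations contribute at most $C\Lambda\|\z\|/T\le2C\Lambda\|\rho(\Lap)\z\|$ in total. Summing proves the lemma.\qed

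\subsection{Proof of Theorem~\ref{thm:sim}}

For $\lambda,\mu\in[0,1]$ put $\nu=a_s\lambda+a_t\mu-a_{st}\lambda\mu$ and $m_\ell(\lambda,\mu)=h_\ell(\nu)$. Both $\lambda\partial_\lambda\nu$ and $\mu\partial_\mu\nu$ lie in $[0,\nu]$. Hence $m_\ell$ is $\Lambda(h_\ell)$-Lipschitz in each of $\log\lambda$ and $\log\mu$.

Let $\eta=\epsilon/K$ and $M=\lceil\eta^{-1}\log(1/\lambda_*)\rceil$. Define a unit vector $\psi(\lambda)$ in the span of orthonormal vectors $e_0,\dots,e_{M+1}$ as follows. It equals $e_i$ at $\lambda=e^{-i\eta}$, rotates at constant speed in $\log\lambda$ between consecutive points, and is constant beyond the two end points. Then $\Lambda(\psi)=\pi/(2\eta)$.

Replace layer $\ell$ by three layers. The first applies the spatial kernel $\psi\otimes\I_W$. The second applies the temporal kernel $m_\ell(e^{-i\eta},\cdot)$ to channel group $i\le M$, and $m_\ell(0,\cdot)$ to group $M+1$. The third applies the spatial kernel $\psi^\top\otimes\I_W$, followed by $\sigma_\ell$.

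At $\lambda=0$ the combined response is exact. At $\lambda\ge\lambda_*$ it is a convex combination of the responses at two neighboring grid points, so the error is at most $\eta\Lambda(h_\ell)$. All layers are non-expansive and $\|\z_\ell\|\le\|\X\|$. The errors therefore add up to at most $\eta K\|\X\|=\epsilon\|\X\|$. The width is $(M+2)W$, and the cost is at most $K+\pi L/\eta\le5K^2/\epsilon$.\qed

\subsection{Proof of Proposition~\ref{prop:sep}}

Let $s_\pm=\one_{I_1}\pm\one_{I_2}$ and $\mathbf G=\Hw_j(\Sh_t)$. Then $\phi(\X^\pm)=\|\Hw_1(\Sh_s)\xi\|_1\|\mathbf Gs_\pm\|_1/(NT)$. The number $y=(1-\mu_1)^{2^{j-1}}$ starts above $1/2$ and is squared when $j$ increases by one. Choose $j$ with $y\in[1/16,1/4]$.

The unit eigenvector $e(t)=\sqrt{2/T}\cos(\pi(t-\frac12)/T)$ has $\langle s_-,e\rangle\ge\sqrt T/2$ and $\langle s_+,e\rangle=0$. Therefore
\[
\|\mathbf Gs_-\|_1\ge\frac{\langle\mathbf Gs_-,e\rangle}{\max_t|e(t)|}\ge\frac{Ty(1-y)}{2\sqrt2}.
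\]
The filter $\mathbf G$ annihilates constants. For $m\ge2$ we have $1-\mu_m\le1-3\mu_1\le(1-\mu_1)^3$. Hence $\|\mathbf Gs_+\|_1\le\sqrt T\,y^3\|s_+\|=Ty^3/\sqrt2$. The difference between the two bounds is at least $5T/(256\sqrt2)>T/80$.

Finally, $\Hw_1(\Sh_s)\succeq\Lap_s/2$. Its diagonal entries are at least $1/(8\Delta)$, so Gaussian $\xi$ gives $\E\|\Hw_1(\Sh_s)\xi\|_1\ge\sqrt{2/\pi}\,N/(8\Delta)$. In the mirror task $\xi_0$ is nonzero and orthogonal to constants, so $\Hw_1(\Sh_s)\xi_0\ne0$.\qed

\subsection{Proofs of Theorem~\ref{thm:mirror} and Corollary~\ref{cor:gst}}

Let $\vartheta(t)$ rise linearly from $0$ at $t=T/4$ to $\pi/2$ at $t=3T/4$, and be constant outside that range. Put $\chi_1=\cos\vartheta$ and $\chi_2=\sin\vartheta$. Both satisfy the hypotheses of Lemma~\ref{lem:comm}. Moreover $\chi_1^2+\chi_2^2=1$, $\chi_1$ vanishes on $I_2$, and $\chi_2$ vanishes on $I_1$.

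The class can be changed by flipping either gesture. We follow both changes at once:
\[
\w^1_\ell=\z_\ell(\X(\xi,\xi))-\z_\ell(\X(\xi,-\xi)),\qquad \w^2_\ell=\z_\ell(\X(\xi,\xi))-\z_\ell(\X(-\xi,\xi)).
\]
Since $\xi$ and $-\xi$ have the same law, these two signals have the \emph{same} mean $\mathbf m_\ell$, and $\|\mathbf m_L\|=\gamma\sqrt{NT}$. Let $\widetilde\w^i_\ell=\w^i_\ell-\mathbf m_\ell$, with covariance matrix $\Sigma^i_\ell$. Put $\mathbf B^i_\ell=[\chi_i,h_\ell(\Lap)]$. The next lemma says that only the transport of these fluctuations can create a margin.

\begin{myLem}\label{lem:coupling}
For every joint network on any $\Lap\succeq0$, with $\|\cdot\|_*$ the trace norm,
\[
\text{(a)}\quad\gamma\sqrt{NT}\le\sum_{\ell,i}\big(\E\|\mathbf B^i_\ell\widetilde\w^i_{\ell-1}\|^2\big)^{1/2},\qquad\quad
\text{(b)}\quad\gamma^2NT\le2\sum_{\ell,i}\|\mathbf B^i_\ell\Sigma^i_{\ell-1}\|_* .
\]
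\end{myLem}

\begin{proof}
Define $\alpha_\ell\ge0$ by
\[
\alpha_\ell^2=\sum_i\E\|\chi_i\w^i_\ell\|^2=\|\mathbf m_\ell\|^2+\sum_i\E\|\chi_i\widetilde\w^i_\ell\|^2 .
\]
The second equality uses the common mean and $\chi_1^2+\chi_2^2=1$. We have $\alpha_0=0$ and $\alpha_L\ge\|\mathbf m_L\|$.

Write $\Hw=h_\ell(\Lap)$. The map $\sigma_\ell$ is non-expansive at each node, so
\[
\alpha_\ell^2\le\sum_i\E\|\chi_i\Hw\w^i_{\ell-1}\|^2=\|\Hw\mathbf m_{\ell-1}\|^2+\sum_i\E\|\chi_i\Hw\widetilde\w^i_{\ell-1}\|^2 .
\]
If $\chi_i\Hw$ is replaced by $\Hw\chi_i$ in the last sum, the right side is at most $\alpha_{\ell-1}^2$. Since $\chi_i\Hw=\Hw\chi_i+\mathbf B^i_\ell$, Minkowski's inequality and summation over $\ell$ give (a). For (b), use instead
\[
\E\|\chi_i\Hw\widetilde\w^i_{\ell-1}\|^2-\E\|\Hw\chi_i\widetilde\w^i_{\ell-1}\|^2=\tr\big[(\chi_i\Hw+\Hw\chi_i)^\top\mathbf B^i_\ell\Sigma^i_{\ell-1}\big]\le2\|\mathbf B^i_\ell\Sigma^i_{\ell-1}\|_* .\qedhere
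\]
\end{proof}

\mypar{Theorem~\ref{thm:mirror}} A network with shared weights commutes with $\Theta$. Thus $\w^i_\ell(-\xi_0)=\Theta\w^i_\ell(\xi_0)$, and $\widetilde\w^i_\ell=\pm\frac12(\I-\Theta)\w^i_\ell(\xi_0)$. Together with non-expansiveness, this shows that
\begin{equation}\label{eq:mirror}
\widetilde\w^i_\ell\text{ is centered and }\|\widetilde\w^i_\ell\|\le\|\w^i_0\|=\sqrt{NT}.
\end{equation}
The bound on $\gamma$ follows from Lemma~\ref{lem:coupling}(a), Lemma~\ref{lem:comm} and (\ref{eq:centered}). The network of cost $O(T)$ is constructed at the end of Appendix~\ref{app:upper}.\qed

\mypar{Corollary~\ref{cor:gst}} Write $\X^\pm=\X_1\pm\X_2$ with $\X_i=\xi\one_{I_i}^\top$, and let $\Hw$ be the wavelet bank. Entry by entry, $\big||\Hw\X^+|-|\Hw\X^-|\big|\le2\min(|\Hw\X_1|,|\Hw\X_2|)$. Since $\chi_1\X_2=\chi_2\X_1=0$, it follows that
\[
\|\z_1(\X^+)-\z_1(\X^-)\|^2\le4\|[\chi_1,\Hw]\X_2\|^2+4\|[\chi_2,\Hw]\X_1\|^2 .
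\]
Both $\X_i$ are centered, so Lemma~\ref{lem:comm} and (\ref{eq:centered}) bound the first layer. Each further layer is $\frac12$-Lipschitz by Appendix~\ref{app:facts}. Summing a geometric series finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:anderson}}

We need the estimate of \citet{ks} on a finite path, with explicit dependence on the strength of the disorder. We include a proof by their method.

\begin{myLem}\label{lem:ks}
Let $V_1,\dots,V_T$ be independent, each uniform on a subinterval of $[0,10]$ of length $b\le8$. Let $\psi_j$ be orthonormal eigenvectors of $\diag(V)-\mathbf A_t$, and put $Q(s,t)=\sum_j|\psi_j(s)\psi_j(t)|$. Then $\E\,Q(s,t)\le Cb^{-1}e^{-cb^2(t-s)}$ for $s<t$.
\end{myLem}

\begin{proof}
The spectrum is simple and lies in $[-2,12]$. An eigenvector with eigenvalue $E$ solves $\psi(n-1)+\psi(n+1)=(V_n-E)\psi(n)$, with $\psi(0)=\psi(T+1)=0$. Almost surely it has no zero entry. Indeed, $\psi(1)$ and $\psi(T)$ cannot vanish, and an interior zero would make $E$ a common eigenvalue of the independent matrices on its two sides.

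For $n>s$, the ratio $\Gamma_n=\psi(n)/\psi(n-1)$ satisfies
\[
\Gamma_{T+1}=0,\qquad \Gamma_n=1/(V_n-E-\Gamma_{n+1}).
\]
Use this recursion to define $\Gamma_n$ as a rational function of $E,V_n,\dots,V_T$. Likewise, $\psi(s-1)/\psi(s)$ is a rational function $g$ of $E,V_1,\dots,V_{s-1}$. The equation at site $s$ reads $V_s=E+\Gamma_{s+1}+g$.

Fix all variables except $V_s$. The eigenvalue $E_j$ has derivative $\psi_j(s)^2$ in $V_s$, and its value determines $V_s$ and hence $j$. Let $p_n$ be the density of $V_n$. Changing variables from $(V_s,j)$ to $E$ gives
\begin{equation}\label{eq:ks}
\E\,Q(s,t)\le\int_{-2}^{12}\E\Big[p_s(E+\Gamma_{s+1}+g)\prod_{n=s+1}^t|\Gamma_n|\Big]\,dE .
\end{equation}
Fix $E$ and condition on the $V_n$ with $n<s$ or $n>t$. The map $(Uf)(y)=|y|^{-1}f(1/y)$ is unitary on $L^2(\R)$. Define
\[
f_s(y)=p_s(E+y+g),\qquad f_n(y)=\int p_n(u)\,(Uf_{n-1})(u-E-y)\,du .
\]
Integrating $V_{s+1},\dots,V_t$ in this order shows that the conditional expectation in (\ref{eq:ks}) is $f_t(\Gamma_{t+1})$. By Cauchy--Schwarz, this is at most $b^{-1/2}\|f_{t-1}\|$, with the norm taken in $L^2(\R)$. Also $\|f_s\|=b^{-1/2}$.

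Each $f_n$ is a reflected translate of $p*Uf_{n-1}$, where $p$ is the uniform density on $[-b/2,b/2]$. In particular the norms $\|f_n\|$ do not increase. It remains to show that $\|f_{n+2}\|^2\le(1-cb^2)\|f_n\|^2$.

Let $\Pi$ project onto the angular frequencies $|\omega|>1/10$. Since $\widehat p(\omega)=\sin(b\omega/2)/(b\omega/2)$, there is an absolute $c_0\in(0,1/64]$ with
\[
\|p*f\|^2\le\|f\|^2-c_0b^2\|\Pi f\|^2\qquad\text{for all }f .
\]
Suppose that $\|f_n\|=1$ and $\|f_{n+2}\|^2>1-c_0b^2/25$. Then $\|\Pi f_{n+1}\|\le\|\Pi Uf_n\|\le1/5$ and $\|\Pi Uf_{n+1}\|\le1/5$. A function of norm at most one with frequencies in $[-1/10,1/10]$ is bounded by $(10\pi)^{-1/2}$, so its norm on $[-1,1]$ is less than $3/10$. Hence both $f_{n+1}$ and $Uf_{n+1}$ have norm at most $1/2$ on $[-1,1]$. But $U$ exchanges $[-1,1]$ with its complement. This gives $\|f_{n+1}\|^2\le1/2$, contradicting $\|f_{n+2}\|^2>24/25$.
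\end{proof}

We may assume $\epsilon^2\lambda_*^2T\ge1$, because $\gamma\le1$. On the signals whose spatial factor is an eigenvector of $\Lap_s$ with eigenvalue $\lambda>0$, the operator $16\widehat\Lap$ acts as $\diag(V)-\mathbf A_t$, where $V_t=\deg(t)+8\lambda(1+\epsilon u_t)$. Lemma~\ref{lem:ks} applies with $b=16\epsilon\lambda\ge T^{-1/2}$. Write $Q_\lambda$ for the corresponding $Q$, and let $R=\lceil C\log(NT)/(\epsilon\lambda_*)^2\rceil$ with $C$ large. By Markov's inequality, with probability at least $1-1/T$,
\[
\sum_{\lambda>0}\ \sum_{|s-t|>R}Q_\lambda(s,t)\le1/T .
\]
Fix such a realization, any kernel $h$ and any $\lambda>0$. The $(s,t)$ block of $h(\widehat\Lap)$ on the corresponding subspace has norm at most $Q_\lambda(s,t)$. So this operator is within $1/T$ of a block matrix $\Hw'$ of bandwidth $R$, with $\|\Hw'\|\le2$.

Approximate $\chi_i$ within $\pi R/T$ by a function $\chi'$ that is constant on consecutive intervals of $R$ frames and has jumps of at most $\pi R/T$. Relative to these intervals, $[\chi',\Hw']$ has two nonzero block diagonals, each of norm at most $2\pi R/T$. Consequently $\|[\chi_i,h(\widehat\Lap)]\z\|\le C(R/T)\|\z\|$ for every kernel $h$ and every centered $\z$.

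Since $\widehat\Lap$ commutes with $\Theta$, statement (\ref{eq:mirror}) still holds. Lemma~\ref{lem:coupling}(a) now gives $\gamma\le CLR/T$.\qed

\subsection{Proof of Theorem~\ref{thm:spectral}}

Each $\w^i_\ell$ is a $\sqrt{2T}$-Lipschitz function of $\xi\in\R^N$. Let $\mathbf J$ be its Jacobian. The Gaussian Poincar\'e inequality $\operatorname{Var}f\le\E\|\nabla f\|^2$, applied to every linear functional of $\w^i_\ell$, gives $\Sigma^i_\ell\preceq\E\,\mathbf J\mathbf J^\top$. Since $\mathbf J$ has $N$ columns,
\[
\|\Sigma^i_\ell\|\le2T,\qquad \tr\Sigma^i_\ell\le2TN .
\]
On signals with $W$ channels, the $n$-th largest singular value of $\rho(\Lap)$ is $\rho(\nu_{\lceil n/W\rceil})$. The singular value inequality $\|\mathbf{AB}\|_*\le\sum_ns_n(\mathbf A)s_n(\mathbf B)$ therefore yields
\[
\|\rho(\Lap)\Sigma^i_\ell\|_*\le2T\sum_{n=1}^N\rho(\nu_{\lceil n/W\rceil}).
\]
By Lemma~\ref{lem:comm}, $\|\mathbf B^i_\ell\,\rho(\Lap)^{-1}\|\le C\max\{1,\Lambda(h_\ell)\}\log T$. Insert both bounds into Lemma~\ref{lem:coupling}(b).\qed

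\subsection{Proofs of Theorem~\ref{thm:law}(i) and Corollary~\ref{cor:weights}}

From here on, constants may depend on $d$ and $\kappa$. The case $P=1$ is trivial, so assume $P>1$. Then $W<T^d$.

Let $1\le r\le T$ and $k=\lceil r^2\rceil$. A spatial eigenvalue $\lambda\le2/r^2$ has $(1-\lambda)^k\ge e^{-8}$. By (D1), there are at most $e^8\tr\Sh_s^k\le CN/v(r)$ such eigenvalues. Since $\mu_m\ge m^2/(2T^2)$, at most $3T/r$ temporal eigenvalues are at most $2/r^2$. By (\ref{eq:nu}),
\[
\#\{i:\nu_i\le r^{-2}\}\le\frac{CNT}{r\,v(r)} .
\]
Now fix $r=(WT)^{1/(d+1)}\in[1,T]$. If $\nu>r^{-2}$, then $\rho(\nu)\le r/T$. Otherwise, let $r'$ be the largest number of the form $2^jr\le T$ with $\nu\le(r')^{-2}$. Then $\rho(\nu)\le2r'/T$. Summing over the $O(\log T)$ possible values of $r'$ gives
\[
\frac1N\sum_{i=1}^N\rho(\nu_{\lceil i/W\rceil})\le\frac rT+\frac{CW\log T}{v(r)}\le\frac{C\log T}{P}.
\]
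Theorem~\ref{thm:spectral} now proves (i).

In Corollary~\ref{cor:weights} the two factors are identical. After exchanging them if necessary, we have $a_s\ge a_t$. Apply (i) with $d=1$ and $N=T$, for which $P\ge\sqrt{T/W}$. The claim about separable ST-GST is Proposition~\ref{prop:sep}, used in both directions.\qed

\subsection{Proof of Theorem~\ref{thm:law}(ii)}\label{app:upper}

We build a linear network that averages each vertex over time. It stores numbers as signals that are constant on boxes, and it enlarges the boxes as soon as the available channels allow. Diffusion moves such a signal to a neighboring box, but loses a constant factor. The next lemma removes this loss.

\begin{myLem}\label{lem:amp}
Let $\Sh$ be a standard product shift, let $p,p'$ be functions on the nodes with values in $[0,1]$, and put $\mathbf M=\frac12\diag(p)\,\Sh^k\diag(p')$ with $k\ge1$. Let $\varphi=\pi/(4q+2)$ for an integer $q\ge1$. There is a joint network with four channels, orthogonal linear layers and cost $O(q)$ with the following property. If
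\[
\|\mathbf M\mathbf a-\sin\varphi\;\mathbf b\|\le\delta\qquad\text{and}\qquad\|\mathbf M^\top\mathbf b-\sin\varphi\;\mathbf a\|\le\delta,
\]
then it maps $\mathbf a$ to within $C_q\delta$ of $\mathbf b$, both placed in the first channel.
\end{myLem}

\begin{proof}
Let $\mathbf U$ be the composition of three rotations. The first rotates channels $1,2$ at each node, with cosine $p'$. The second is the kernel that rotates channels $1,3$ with cosine $g(\nu)=\frac12\max(1-\nu,0)^k$. The third rotates channels $1,4$ at each node, with cosine $p$. The kernel has $\Lambda=\sup\nu|g'|/\sqrt{1-g^2}\le1$. If $\Pi$ is the projection on the first channel, then $\Pi\mathbf U\Pi=\mathbf M$.

Put $\widetilde{\mathbf a}=\mathbf U\mathbf a$ and $\widetilde\Pi=\mathbf U\Pi\mathbf U^\top$. Up to errors of norm at most $\delta$,
\[
\Pi\mathbf b=\mathbf b,\qquad \Pi\widetilde{\mathbf a}=\sin\varphi\;\mathbf b,\qquad \widetilde\Pi\widetilde{\mathbf a}=\widetilde{\mathbf a},\qquad \widetilde\Pi\mathbf b=\sin\varphi\;\widetilde{\mathbf a}.
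\]
The same relations hold exactly for two unit vectors in a plane, at angle $\pi/2-\varphi=2q\varphi$, and the projections onto them. In that plane $\mathbf O=(2\widetilde\Pi-\I)(\I-2\Pi)$ is the rotation by $2\varphi$ from $\widetilde{\mathbf a}$ towards $\mathbf b$. Expanding $\mathbf O^q\widetilde{\mathbf a}$ by the four relations therefore gives $\mathbf b$, with error at most $C_q\delta$. The required network is $\mathbf O^q\mathbf U$.
\end{proof}

\mypar{Boxes and links} Level $j$ has scale $r=2^j\le T$. At level $0$, the \emph{cells} are single vertices. At level $j\ge1$, choose a maximal set of vertices with pairwise distances greater than $2r$, and form cells by assigning each vertex to a nearest chosen vertex. Such a cell contains a ball of radius $r$ and lies in a ball of radius $2r$. By (D3), cells at every level have size comparable to $v(r)$, and for $u\ge1$ a ball of radius $ur$ meets $O(u^d)$ of them.

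A \emph{box} is the product of a cell and a dyadic interval of $r$ frames. A number $y$ is \emph{stored} in a box $A$ if a designated channel equals $y\,\mathbf e_A$ on $A$, where $\mathbf e_A=\one_A/\sqrt{|A|}$. Even and odd levels use separate groups of channels. Pointwise layers can apply any linear contraction to the numbers stored in one box.

A \emph{link} of level $j$ is a pair $(A,B)$, where $A$ is a box of level $j$. The box $B$ is either adjacent to $A$ in time, with the same level and cell, or is a box of level $j+1$ that meets $A$. Points of $A\cup B$ are within distance $12r$ of each other in both space and time.

\mypar{Crossing one link} Let $k=(24r)^2$. Expanding the power gives $\Sh^k=\E[\Sh_s^{k_1}\otimes\Sh_t^{k_2}]$, where each $k_i$ is binomial with $k$ trials and success probability at least $1/2$. By Hoeffding's inequality, $k_1,k_2\in[k/4,k]$ except with probability $2e^{-k/8}$. This probability is below $1/2$ and is $O(r^{-d-1})$. Conditions (D1) and (D2), for $\G_s$ and for the path, then show that
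\begin{equation}\label{eq:kernel}
\frac{c}{r\,v(r)}\le\Sh^k(y,x)\le\frac{C}{r\,v(r)}\qquad(x\in A,\ y\in B).
\end{equation}
A matrix with positive entries can be scaled by positive diagonal matrices to have any prescribed positive row and column sums with equal totals \citep{sinkhorn}. Choose $p$ on $B$ and $p'$ on $A$ so that $\frac12p(y)\Sh^k(y,x)p'(x)$ has row sums $\sqrt{|A|/|B|}$ and column sums $\sqrt{|B|/|A|}$. This matrix maps $\mathbf e_A$ to $\mathbf e_B$, and its transpose maps $\mathbf e_B$ to $\mathbf e_A$.

By (\ref{eq:kernel}) and the equality of the row sums, $\max p\le C\min p$. The same holds for $p'$. The sum of all entries is $\sqrt{|A||B|}$, and both box sizes are comparable to $rv(r)$. Hence $\max p\cdot\max p'\le C$. Fix a constant $q$ with $\sin\varphi\le1/C$. We can then rescale $p$ and $p'$ to have values in $[0,1]$, so that the matrix maps $\mathbf e_A$ to $\sin\varphi\,\mathbf e_B$ and its transpose maps $\mathbf e_B$ to $\sin\varphi\,\mathbf e_A$.

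\mypar{Crossing many links} For each $n$, some polynomial of degree at most $n$ approximates $s^k$ on $[-1,1]$ within $2e^{-n^2/2k}$. It is obtained by truncating the Chebyshev expansion \citep{carne}. Take $n=\lceil Cr\sqrt{\log T}\rceil$, so that this error is at most $\delta=T^{-C'}$, for a constant $C'$ as large as we wish.

Measure distance by the larger of the spatial and temporal distances. Consider links of level $j$ that are more than $n$ apart, and combine their functions $p,p'$ into one matrix $\mathbf M$. A polynomial in $\Sh$ of degree $n$ has no entries between different links. So the part of $\mathbf M$ between different links has norm at most $\delta$. Lemma~\ref{lem:amp}, applied to $\sum_iy_i\mathbf e_{A_i}$ and $\sum_iy_i\mathbf e_{B_i}$, moves one number across each of these links at constant cost and with relative error $O(\delta)$.

Each link is within distance $n$ of $O((\log T)^{(d+1)/2})$ others. Greedy coloring splits the links of one level into that many separated families.

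Let $W'=\lfloor cW\rfloor\ge1$. In a \emph{round}, prescribed stored numbers each cross one link of a given level, and every box holds $O(W')$ numbers before and after. To perform a round, treat the families in turn. Swap the outgoing numbers into scratch channels, run $O(W')$ copies of Lemma~\ref{lem:amp} in parallel, and swap the results into empty channels of the target boxes. The swaps are pointwise orthogonal maps. A round thus has cost $O((\log T)^{(d+1)/2})$ and uses $O(W')$ channels, which is at most $W$ when $c$ is small.

\mypar{The schedule} Let $n_j$ be the least power of two that is at least $\max\{1,v(2^j)/W'\}$, and put $\tau_j=\min(T,2^jn_j)$. Stop at the first level with $\tau_j=T$. We have $\tau_0=1$ and $1\le\tau_{j+1}/\tau_j\le C$.

A \emph{column} of level $j$ is the product of a cell and a dyadic window of $\tau_j$ frames. It consists of $\tau_j/2^j$ boxes, and
\begin{equation}\label{eq:column}
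c\,v(2^j)/W'\le\tau_j/2^j\le CP .
\end{equation}
At the last level, the left inequality follows from $\tau_j\ge\tau_{j-1}$. The right inequality follows from $\min\{T/r,\,r^d/W\}\le(T^d/W)^{1/(d+1)}$ and $v(r)\le N$. In each column, assign the vertices of the cell evenly to the boxes. By (\ref{eq:column}), each box receives $O(W')$ vertices.

We maintain the following invariant. At level $j$, for each vertex $x$ and each dyadic window $J$ of $\tau_j$ frames, the number $\tau_j^{-1/2}\sum_{t\in J}\X(x,t)$ is stored in the box assigned to $x$ in that window. The input satisfies this at level $0$. We pass to level $j+1$ in three steps.
\begin{enumerate}
\item In one round, move each number to the box of level $j+1$ that contains its vertex and the frames of its present box. Each new box meets $O(1)$ old ones, so it receives $O(W')$ numbers.
\item Within each new column, send every number to the box assigned to its vertex. First, all numbers bound for later boxes advance one box per round until they arrive. Then the others move backwards in the same way. At any moment, a box holds only numbers that started there, numbers that have arrived, and moving numbers from a single source box. The load stays $O(W')$, and (\ref{eq:column}) shows that $O(P)$ rounds suffice.
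\item In each box, replace the $\tau_{j+1}/\tau_j$ numbers of each vertex by their sum divided by $\sqrt{\tau_{j+1}/\tau_j}$. This is a pointwise contraction.
\end{enumerate}

There are at most $\log_2T$ such passages, so the total cost is $O(P(\log T)^{(d+3)/2})$. Without errors, the result would be a map $\mathbf E_0$ that stores the $N$ numbers $T^{-1/2}\sum_t\X(x,t)$ along orthonormal signals. Thus $\mathbf E_0^\top\mathbf E_0$ is averaging over time.

All layers are contractions, so errors add. Since $P\le T$, a large enough $C'$ makes the actual linear map $\mathbf E$ satisfy $\|\mathbf E^\top\mathbf E-\mathbf E_0^\top\mathbf E_0\|\le T^{-2}$. Reversing and transposing the layers implements $\mathbf E^\top$ at the same order of cost.

Averaging over time sends $\X^+$ to $\frac12\xi\one^\top$ and $\X^-$ to $0$. The network $\X\mapsto|\mathbf E^\top\mathbf E\X|$ therefore has margin at least $\frac12\sqrt{2/\pi}-2T^{-2}>1/3$.\qed

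\mypar{The construction for Theorem~\ref{thm:mirror}} On the Cartesian product, the block of $\Sh$ between consecutive frames is $\I/16$. Apply Lemma~\ref{lem:amp} with $k=1$ and a constant $q$ for which $\sin\varphi\le1/32$. Let $p'=1$ on the frames $t<T$ of one residue class modulo $3$, let $p=32\sin\varphi$ on their successors, and let both vanish elsewhere. This moves those frames forward by one step exactly, using pointwise maps that depend only on time.

With scratch channels for the three residue classes, any signal that vanishes on the last frame can be advanced by one frame at constant cost. Swap the first gesture into its own channel and advance it by $3T/4$ frames. Add it to the second gesture, divide by $\sqrt2$, and take absolute values. This network has shared weights, constant width, cost $O(T)$ and margin $1/\sqrt2$.\qed

\end{document}
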